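# What Bounded Multipliers Buy: Near-Optimal Rates for KKT Conditions in Expectation

Claude

*Autonomous unpublished manuscript*

## Abstract

Moon, Kim, Chandra, Brinton and Hashemi assert that a single-loop method with a fixed penalty produces a random iterate that is $\epsilon$-KKT "on expectation" after $\widetilde O(1/\epsilon^2)$ steps, with bounded multipliers in place of a regularity condition. A one-dimensional example shows that this is false as stated. We ask what the hypothesis yields when the constraints are averaged before their violation is measured, while stationarity is required at every sample. We prove three results.

1. A new multiplier update, which overshoots in proportion to the squared dual residual, attains $O(\epsilon^{-2}\log(1/\epsilon))$ with any fixed penalty. The constraints may be non-convex and non-smooth, and the bound does not depend on their number $m$.
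2. Moving the multiplier along the centers of nested cones replaces the squared Lipschitz constant $M_g^2$ of the constraints by $\widetilde O(\sqrt m)$.
3. Under a problem-level form of the hypothesis, the optimal number of objective gradients is $\widetilde\Theta(\min\{M_g^2,\sqrt m,1/\epsilon\}/\epsilon^2)$, even for randomized algorithms.

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n}\ F(x):=f(x)+r(x)\quad\text{s.t.}\quad g(x)\le 0, \tag{1}$$

where $f$ is smooth, $r$ is proper, closed and convex, and $g:\mathbb R^n\to\mathbb R^m$ is Lipschitz. Neither $f$ nor $g$ needs to be convex.

Moon et al. [1] propose two methods for (1), PLADA and PPALA. Both keep the penalty $\rho$ fixed and tie the multiplier $\lambda$ to an auxiliary multiplier $\mu$. The latter moves so slowly that it raises the Lagrangian by only $O(\log T)$ in $T$ iterations, which gives stationarity at nearly the unconstrained rate. Feasibility is meant to follow from boundedness of the multipliers [1, Assumption 7].

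However, $\mu$ is a weighted sum of constraint residuals. Its boundedness controls their average and allows each residual to be large. The feasibility proof in [1] passes over this by taking convergence of the primal iterates for granted, and Proposition 18 below shows that they can oscillate forever.

Control of an average is still useful. A randomized classifier or policy only has to meet its constraints in expectation. This suggests the following question.

> *If multipliers are bounded, how many steps does it take to find a random primal-dual pair that is always stationary, and is feasible and complementary on average?*

We determine this number up to a logarithm. In particular, the rate announced in [1] is attainable in this sense, with the same primal step and a fixed penalty. The update of $\mu$ that achieves it moves beyond $\lambda$.

### 1.1 Related Work

**Approximate KKT points.** Penalty and primal-dual methods take $\widetilde O(\epsilon^{-5/2})$ gradient steps for convex constraints under Slater's condition [2]. They take $\widetilde O(\epsilon^{-3})$ steps for smooth non-convex constraints under a regularity condition [2, 3]. The order $\epsilon^{-2}$ is known for polyhedral constraints [4], and for smooth constraints under linear independence conditions or with linear solves involving the Jacobian [5, 6, 7]. For few convex constraints, dual cutting planes give it up to logarithms and a factor depending on $m$ [8]. These methods return one point, which is a stronger output than ours, and they use structure that we do not assume.

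**Randomized solutions.** Averaging the responses to dual ascent is classical [9]. Cotter, Jiang and Sridharan [10] and Chamon et al. [11] do this for non-convex problems, with an oracle that approximately minimizes the Lagrangian globally. Replacing each of the $O(\epsilon^{-2})$ oracle calls of [10] by local descent costs $O(\epsilon^{-4})$ steps in total. Warm starts reduce this to $O(\epsilon^{-3})$ (Proposition 17), which we regard as the baseline for our problem. The dual half of our solution concept is an expected variational inequality in the sense of [12].

**Techniques.** Perturbed methods shrink the multiplier by a factor below one [3, 13], whereas Section 3 enlarges it. The observation that oscillation produces negative regret appears in [14]. Section 4 combines Blackwell's approachability argument [15] with a conic version of the Steiner-point strategy of Bubeck et al. [16] for chasing nested convex bodies. It uses the statistical dimension of a cone [17] and its mean Gaussian projection [18]. The chain in our lower bound follows Carmon et al. [19].

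### 1.2 Our Contributions

- **A fixed-penalty method with rate $\widetilde O(\epsilon^{-2})$** (Theorem 10). It has one loop, spends $O(m)$ operations on each dual update, and needs neither a feasible start nor a constraint qualification. We also prove that its multipliers are bounded under standard conditions (Proposition 11).
- **A square-root law** (Theorem 16). However steep the constraints are, $O(\sqrt{m\log(m/\epsilon)}\,\epsilon^{-2})$ steps of PLADA type suffice.
- **A matching lower bound** (Theorem 19). It holds even if $g$ and $r$ are known completely and complementarity is not required.

### 1.3 Outline

Section 2 gives the definitions and assumptions. Sections 3 and 4 present the two methods. Section 5 contains the counterexample and the lower bound. Proofs not given in the text are in the appendices.

## 2 Preliminaries

Norms are Euclidean, $[\cdot]_+$ is the componentwise positive part, and $\Pi_C$ is the projection onto $C$. We write $\mathcal L(x,\lambda)=F(x)+\langle\lambda,g(x)\rangle$ and use $\partial$ for the limiting subdifferential. A pair $(x,\lambda)\in\operatorname{dom}r\times\mathbb R^m_+$ is *$\epsilon$-stationary* if $\operatorname{dist}(0,\partial_x\mathcal L(x,\lambda))\le\epsilon$.

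**Definition 1 ($\epsilon$-KKT distribution).** A probability distribution on finitely many $\epsilon$-stationary pairs $(x,\lambda)$ is an *$\epsilon$-KKT distribution* if

$$\|[\mathbb E\,g(x)]_+\|\le\epsilon\qquad\text{and}\qquad \mathbb E\langle\lambda,g(x)\rangle\ge-\epsilon .$$

**Remark 2.** For a point mass, the two inequalities give $\sum_j|\lambda_jg_j(x)|\le(1+2\|\lambda\|)\epsilon$, so we recover the usual approximate KKT point. In general the notion is weaker, because samples may violate the constraints and carry different multipliers.

It keeps the usual optimality guarantee. Suppose each sampled $x$ minimizes $\mathcal L(\cdot,\lambda)$ up to an error $\epsilon'$. Weak duality then gives $\mathbb E F\le F^*+\epsilon'+\epsilon$, where $F^*$ is the optimal value of (1).

**Assumption 3.** The set $\operatorname{dom}r$ is compact. On it, $\nabla f$ is $L_f$-Lipschitz, $g$ is $M_g$-Lipschitz, and $\|g\|\le B_g$.

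This assumption holds throughout. We fix any $x_0\in\operatorname{dom}r$, put $\Delta=F(x_0)-\min F$, and take $0<\epsilon\le\min\{1,B_g\}$.

A *step* from $x$ at $\lambda\ge0$ is the primal update of PLADA with step size $1/(4L)$, where $L\ge L_f$:

$$x^+\in\arg\min_y\ \{\langle\nabla f(x),y\rangle+\langle\lambda,g(y)\rangle+r(y)+2L\|y-x\|^2\}. \tag{2}$$

If $\nabla g$ is $L_g$-Lipschitz and $L\ge L_f+L_g\|\lambda\|$, one may use the cheaper gradient step, as PPALA does:

$$x^+=\operatorname{prox}_{r/(4L)}\Big(x-\tfrac1{4L}\big(\nabla f(x)+\nabla g(x)\lambda\big)\Big). \tag{3}$$

Our upper bounds hold for either choice. A step is *short* if $6L\|x^+-x\|\le\epsilon$, and *long* otherwise.

**Lemma 4 (One step).** Every step satisfies $\mathcal L(x^+,\lambda)\le\mathcal L(x,\lambda)-\frac{3L}2\|x^+-x\|^2$. Moreover, for every $\lambda'\ge0$,

$$\operatorname{dist}(0,\partial_x\mathcal L(x^+,\lambda'))\le5L\|x^+-x\|+M_g\|\lambda'-\lambda\|. \tag{4}$$

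We call $(x^+,\lambda')$ a *rest pair* if it arises from a step for which the right side of (4) is at most $\epsilon$. Rest pairs are $\epsilon$-stationary. Our methods record rest pairs and return a distribution on them.

The next assumption is that of [1], applied to our iterates.

**Assumption 5 (Bounded multipliers).** The multipliers recorded by the algorithm have norm at most $B$.

To compare different algorithms we also need a hypothesis that does not refer to a particular run. We ask that dual ascent does not point outward at large multipliers.

**Assumption 6 (Inward condition).** There is $B_0>0$ such that $\langle\lambda,g(x)\rangle\le0$ for every rest pair with $\|\lambda\|\ge B_0$.

**Lemma 7.** Suppose $r$ is bounded on its domain, $s>0$, and one of the following holds.

- (a) Each $g_j$ is convex, and $g(y)\le z$ has a solution $y\in\operatorname{dom}r$ whenever $\|z\|\le s$.
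- (b) The map $g$ is $C^1$, and its linearization at every point of $\operatorname{dom}r$ has this solvability property.

Then Assumption 6 holds with $B_0=C/s$, where $C=\sup r-\inf r+(1+\max\|\nabla f\|)\operatorname{diam}(\operatorname{dom}r)$ and the extrema are over $\operatorname{dom}r$.

For step (2), Assumption 6 also covers problems that violate the regularity condition of [2, 3]; see Remark 21.

## 3 Non-convex Lipschitz Constraints

### 3.1 An Amplified Proximal-Perturbed Lagrangian

We start from the reduced Lagrangian of [1] and replace its slack variable by the sign constraint on $\lambda$. Maximizing over $\lambda$ gives the classical augmented Lagrangian

$$V_\mu(x)=\max_{\lambda\ge0}\Big\{\mathcal L(x,\lambda)-\frac{\|\lambda-\mu\|^2}{2\rho}\Big\}=F(x)+\frac{\|[\mu+\rho g(x)]_+\|^2-\|\mu\|^2}{2\rho},$$

with maximizer $\lambda=[\mu+\rho g(x)]_+$. The method of multipliers sets $\mu^+=\lambda$, and [1] moves $\mu$ a vanishing fraction of the way to $\lambda$. We set

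$$\mu^+=(1+\theta)\lambda,\qquad \theta=\frac{\|\lambda-\mu\|^2}{2\big(\|\lambda\|^2+\|\lambda-\mu\|^2\big)}\in[0,\tfrac12], \tag{5}$$

with $\theta=0$ if $\lambda=\mu$.

The reason is that $\mu/\rho$ dominates a weighted sum of past constraint values. Multiplying it by $1+\theta$ amounts to multiplying all the weights by $1+\theta$. If $\mu$ stays bounded, the average violation therefore decays like $\prod(1+\theta)^{-1}$. Each update raises $V$ by only $O(\theta)$, so reaching violation $\epsilon$ raises $V$ by $O(\log(1/\epsilon))$ in total.

### 3.2 Description of Algorithm

**Algorithm 1 (Amplified multiplier method).**

*Input:* $x_0$, $\epsilon$, any $\rho>0$, and $L\ge\max\{L_f,\rho M_g^2\}$. Set $\mu=0$.

For $k=0,1,2,\dots$:

1. Compute $x_{k+1}$ by a step from $x_k$ at $\lambda_k=[\mu+\rho g(x_k)]_+$.
2. If the step is long, go to the next $k$.
3. Put $\lambda=[\mu+\rho g(x_{k+1})]_+$ and record $(x_{k+1},\lambda)$ with weight $1$.
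4. Update $\mu$ by (5), and multiply all recorded weights by $1+\theta$.
5. Let $W$ be the total weight. If $\|\mu\|\le\rho\epsilon W$, divide the weights by $W$ and return the resulting distribution.

With step (2), the method does not need to know $B$. With step (3), we also take $L\ge L_f+L_g(3B/2+\rho B_g)$. This suffices because Assumption 5 gives $\|\mu\|\le3B/2$.

### 3.3 Convergence Guarantees

**Lemma 8 (Feasibility and complementarity).** Every recorded pair is a rest pair. The update (5) at a recorded pair $(x,\lambda)$ satisfies

$$\|\mu^+\|^2\le\|\mu\|^2+2\rho\langle\lambda,g(x)\rangle. \tag{6}$$

After each update, the recorded pairs $(x^i,\lambda^i)$ and their weights $p_i$ satisfy

$$\rho\sum_ip_i\,g(x^i)\le\mu,\qquad 2\rho\sum_ip_i\langle\lambda^i,g(x^i)\rangle\ge\|\mu\|^2. \tag{7}$$

**Lemma 9 (Approximate decrease).** Each step satisfies $V_\mu(x_{k+1})\le V_\mu(x_k)-L\|x_{k+1}-x_k\|^2$. Under Assumption 5, the update at a recorded point $x$ satisfies

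$$V_{\mu^+}(x)-V_\mu(x)\le\frac{14B^2}\rho\log(1+\theta).$$

**Theorem 10 (Rate with a fixed penalty).** Under Assumption 5, put $\Gamma=1+2B/(\rho\epsilon)$. Algorithm 1 returns an $\epsilon$-KKT distribution with $\mathbb E\langle\lambda,g(x)\rangle\ge0$ after at most

$$\Gamma+\frac{36L}{\epsilon^2}\Big(\Delta+\frac{\rho B_g^2}2+\frac{B^2}\rho\,(2+14\log\Gamma)\Big)$$

steps.

*Proof.* On termination, dividing (7) by $\rho W$ shows that the output has the stated properties.

Suppose the test in line 5 fails after the $t$-th record. Then $W<\|\mu\|/(\rho\epsilon)\le\Gamma-1$. Every weight is at least one, and the first equals $\prod_{i\le t}(1+\theta_i)$. Hence

$$t<\Gamma-1\qquad\text{and}\qquad\sum_{i\le t}\log(1+\theta_i)\le\log\Gamma .$$

So there are at most $\Gamma$ short steps. By Lemma 9, the updates that do not end the run raise $V$ by at most $14B^2\rho^{-1}\log\Gamma$ in total.

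Initially $V\le F(x_0)+\rho B_g^2/2$. At all times $V\ge\min F-\|\mu\|^2/(2\rho)\ge\min F-2B^2/\rho$. No step raises $V$, and each long step lowers it by at least $\epsilon^2/(36L)$. This bounds the number of long steps. ∎

The amplification does not make the multipliers diverge under the usual conditions.

**Proposition 11 (Boundedness).** Algorithm 1 satisfies Assumption 5 in each of the following cases.

- (a) Assumption 6 holds. Then $B=3B_0/2$ works for every $\rho$.
- (b) The function $r$ is the indicator of a set $X$, the map $g$ is $C^1$, and there are $\nu,\delta>0$ such that $\operatorname{dist}(0,\nabla g(x)w+N_X(x))\ge\nu\|w\|$ for all $x\in X$ and all $w\ge0$ supported on $\{j:g_j(x)\ge-\delta\}$. Then $B=(1+\max_X\|\nabla f\|)/\nu$ works for every $\rho\ge3B/(2\delta)$.

*Proof.* (a) If a recorded multiplier has $\|\lambda\|<B_0$, then $\|\mu^+\|\le3B_0/2$. Otherwise (6) gives $\|\mu^+\|\le\|\mu\|$. By induction, $\|\lambda\|\le\|\mu^+\|\le3B_0/2$.

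(b) Suppose $\|\mu\|\le3B/2$. The next recorded $\lambda$ is then supported where $g_j>-\mu_j/\rho\ge-\delta$. Stationarity gives $\nu\|\lambda\|\le\|\nabla f\|+\epsilon$. Hence $\|\lambda\|\le B$ and $\|\mu^+\|\le3B/2$. ∎

**Remark 12.** Each recorded pair satisfies $g(x)\le z$ and $\langle\lambda,g(x)-z\rangle=0$, where $z=(\lambda-\mu)/\rho$ has norm at most $2B/\rho$. Every sample is thus an $\epsilon$-KKT point of a perturbed problem. The penalty controls the violation of individual samples, and the amplification controls their mean violation.

## 4 Steep Non-convex Constraints

Since $L\ge\rho M_g^2$, the bound of Theorem 10 is at least of order $B^2M_g^2/\epsilon^2$. This is expensive when, for instance, a rate constraint is modelled by a sharp sigmoid. We now remove $M_g$ from the bound by dropping the penalty and making the multiplier travel a short path.

### 4.1 The Center of a Cone

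Let $d=m+1$ and let $\xi$ be a standard Gaussian vector in $\mathbb R^d$. For a closed convex cone $C\ne\{0\}$, define

$$c(C)=\mathbb E\,\Pi_C\xi\in C,\qquad D(C)=\mathbb E\|\Pi_C\xi\|^2 .$$

Our method follows the direction of $c(C)$. Normalization would magnify the movement of a short vector, so we need a lower bound on its length.

**Lemma 13.** If $C\subseteq\mathbb R^d_+$, then $\|c(C)\|^2\ge D(C)/4\ge1/8$.

**Lemma 14 (Path length).** Let $\mathbb R^d_+\supseteq C_1\supseteq\dots\supseteq C_R\ne\{0\}$ be closed convex cones, and put $\omega_t=c(C_t)/\|c(C_t)\|$. Then

$$\sum_{t<R}\|\omega_{t+1}-\omega_t\|\le8\sqrt{d\log(R(d+1))}.$$

### 4.2 Description of Algorithm

A *round* at $\lambda^t$ starts from the current point and takes steps at $\lambda^t$ until one is short. It records the endpoint $x^t$ together with $\lambda^t$, which form a rest pair. The first round starts at $x_0$. Write $g^t=g(x^t)$ and $\kappa=\max\{1,B_0\}B_g/\epsilon\ge1$.

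**Algorithm 2 (Cone-center method).**

Set $C_1=\mathbb R^d_+$. For $t=1,2,\dots$, while $C_t\ne\{0\}$:

1. Write $\omega_t=c(C_t)/\|c(C_t)\|=(w,w_0)\in\mathbb R^m\times\mathbb R$.
2. Run a round at $\lambda^t=B_0\,w/\max\{w_0,\|w\|\}$.
3. Put $a_t=\big(g^t,\,-\langle\lambda^t,g^t\rangle/B_0\big)/B_g$.
4. Put $C_{t+1}=\{\omega\in C_t:\langle a_t,\omega\rangle\ge\|\omega\|/\kappa\}$.

Return the probability weights $p$ that minimize $\|[\sum_tp_ta_t]_+\|$.

The centers are Gaussian integrals in dimension $m+1$ and need no further access to $f$ or $g$. We count primal steps only, and do not claim that this dual update is cheap.

### 4.3 Convergence Guarantees

**Lemma 15 (Cost of dual movement).** Rounds at multipliers $\lambda^1,\dots,\lambda^R$ of norm at most $B_0$ take at most

$$R+\frac{36L}{\epsilon^2}\Big(\Delta+2B_0B_g+B_g\sum_{t<R}\|\lambda^{t+1}-\lambda^t\|\Big)$$

steps in total.

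**Theorem 16 (Square-root law).** Under Assumption 6, put $\ell=\log(6\kappa(m+2))$. Algorithm 2 returns an $\epsilon$-KKT distribution after at most

$$23\kappa\sqrt{(m+1)\ell}+\frac{36L}{\epsilon^2}\Big(\Delta+44B_0B_g\sqrt{(m+1)\ell}\Big)$$

steps.

*Proof.* By the choice of $\lambda^t$,

$$B_0B_g\langle a_t,\omega_t\rangle=\big(\max\{w_0,\|w\|\}-w_0\big)\langle\lambda^t,g^t\rangle .$$

The first factor on the right is nonnegative, and it vanishes unless $\|\lambda^t\|=B_0$. Assumption 6 therefore gives $\langle a_t,\omega_t\rangle\le0$. If there is a next round, then $\langle a_t,\omega_{t+1}\rangle\ge1/\kappa$. Since $\|a_t\|\le\sqrt2$, it follows that $\|\omega_{t+1}-\omega_t\|\ge1/(\sqrt2\kappa)$.

Suppose $R$ rounds are run. Lemma 14 gives $R\le13\kappa\sqrt{d\log(R(d+1))}$. Using $\log u\le u$, we get $R\le169\kappa^2d(d+1)$, and hence $\log(R(d+1))\le3\ell$. Consequently

$$R\le23\kappa\sqrt{d\ell}\qquad\text{and}\qquad\sum_{t<R}\|\omega_{t+1}-\omega_t\|\le14\sqrt{d\ell}.$$

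On nonnegative unit vectors, $\max\{w_0,\|w\|\}$ is $1$-Lipschitz and at least $1/\sqrt2$. The map $\omega_t\mapsto\lambda^t$ is therefore $2\sqrt2B_0$-Lipschitz, and Lemma 15 gives the step count.

On termination, every $\omega\ge0$ with $\|\omega\|\le1$ satisfies $\min_t\langle a_t,\omega\rangle\le1/\kappa$. By the minimax theorem, the returned weights satisfy $\|[\sum_tp_ta_t]_+\|\le1/\kappa$. The first $m$ coordinates give the first inequality of Definition 1, and the last coordinate gives the second. ∎

When both $m$ and $M_g$ are very large, ordinary dual ascent is better.

**Proposition 17 (Constant dual step).** Under Assumption 6, put $R=\lceil5\kappa^2\rceil$, $\gamma=B_0/(B_g\sqrt R)$ and $\mu^1=0$. For $t\le R$, run a round at the projection $\lambda^t$ of $\mu^t$ onto the ball of radius $B_0$, and set $\mu^{t+1}=[\mu^t+\gamma g^t]_+$. The uniform distribution on the recorded pairs is $\epsilon$-KKT, and at most $R+36L(\Delta+5\kappa B_0B_g)/\epsilon^2$ steps are taken.

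## 5 Negative Results

### 5.1 Slow Multiplier Updates Can Oscillate Forever

The following example satisfies Assumptions 3–7 of [1]. It contradicts the convergence and rate theorems stated there for PPALA (Theorems 27 and 31).

**Proposition 18.** For any $\rho>0$, let $f(x)=-5\rho(x+3)^2$ and $g(x)=x$, and let $r$ be the indicator of $[-1,1]$. Run PPALA from $(x_0,u_0,\mu_0,\lambda_0)=(1,0,30\rho,31\rho)$, with $\eta=1/(20\rho)$ and any sequence $\delta_k\in(0,1]$ tending to zero.

Then the multipliers are bounded, but the fraction of indices $k\le T$ with $|x_k|\ge1/2$ tends to one. At each such iterate, the three KKT residuals of [1, Definition 2] sum to at least $\min\{1/2,10\rho\}$, whatever multiplier is used.

### 5.2 A Matching Lower Bound

Let $\mathcal P(m,M_g,\epsilon)$ be the class of problems, in any dimension, with the following properties:

- there are at most $m$ constraints;
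- Assumption 3 holds with the given $M_g$, with $L_f=1$ and $B_g=2$, and $\Delta\le1$;
- Assumption 6 holds with $B_0=1$ for step (2) with $L=1$.

**Theorem 19 (Lower bound).** There is an absolute constant $c>0$ such that the following holds for $m\ge2$, $M_g\ge250$ and $\epsilon\le c$. Consider a randomized algorithm that knows $g$ and $r$, evaluates $(f,\nabla f)$ at no more than

$$c\,\min\{M_g^2,\sqrt m,1/\epsilon\}\,/\,\epsilon^2$$

points of $\operatorname{dom}r$, and returns a distribution of pairs $(x,\lambda)$. On some problem in $\mathcal P(m,M_g,\epsilon)$, with probability at least $0.9$, its output violates one of

$$\mathbb E\operatorname{dist}(0,\partial_x\mathcal L(x,\lambda))\le\epsilon,\qquad\|[\mathbb E\,g(x)]_+\|\le\epsilon. \tag{8}$$

The problem can be chosen to have a strictly feasible KKT point.

**Corollary 20.** In this range of parameters, the number of objective gradients needed to find an $\epsilon$-KKT distribution on $\mathcal P(m,M_g,\epsilon)$ is

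$$\widetilde\Theta\big(\min\{M_g^2,\ \sqrt m,\ 1/\epsilon\}\,/\,\epsilon^2\big).$$

*Proof.* Each step uses one gradient of $f$. Apply Theorem 10 with $\rho=M_g^{-2}$ and Proposition 11(a), or Theorem 16, or Proposition 17. The best of the three takes

$$O\big(\min\{M_g^2\log(M_g/\epsilon),\ \sqrt{m\log(m/\epsilon)},\ 1/\epsilon\}/\epsilon^2\big)$$

steps. Theorem 19 gives the lower bound. ∎

**Remark 21.** Take $J\ge2$ in the instances of Appendix E. A point with $v_0=0$ and uniform $v$ is infeasible and stationary for $\|[g]_+\|^2$ over $\operatorname{dom}r$, so the regularity condition of [2, 3] fails. If $v_0$ is fixed at zero, Assumption 6 still holds but no feasible point remains. Averaging is therefore unavoidable under this assumption.

## 6 Conclusions

Bounded multipliers do not make the iterates of PPALA feasible. They do suffice for the KKT conditions in expectation at the rate $\widetilde O(\epsilon^{-2})$, with one loop and a fixed penalty, once the multiplier is updated by (5). Under the inward condition, the worst-case overhead over unconstrained optimization is $\min\{M_g^2,\sqrt m,1/\epsilon\}$, up to a logarithm.

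Two questions remain open. We do not know whether the logarithms are necessary. Also, our lower bound concerns the inward condition for step (2), and the class defined by step (3) may allow a better dependence on $M_g$ and $m$.

## Appendix A: Proofs of the Preliminary Lemmas

**Proof of Lemma 4.** For step (2), compare $x^+$ with $y=x$ and apply the descent lemma to $f$. This gives a decrease of $(2L-L/2)\|x^+-x\|^2$. The optimality condition of (2) gives

$$\nabla f(x^+)-\nabla f(x)-4L(x^+-x)\in\partial_x\mathcal L(x^+,\lambda),$$

and this vector has norm at most $5L\|x^+-x\|$. For step (3), repeat the argument with $f+\langle\lambda,g\rangle$ as the smooth part.

The functions $\mathcal L(\cdot,\lambda)$ and $\mathcal L(\cdot,\lambda')$ differ by $\langle\lambda-\lambda',g\circ\Pi_{\operatorname{dom}r}\rangle$, which is $M_g\|\lambda-\lambda'\|$-Lipschitz. For lower semicontinuous $\phi$ and $K$-Lipschitz $\psi$, every element of $\partial(\phi+\psi)(x)$ lies within $K$ of $\partial\phi(x)$ [20, 9.13 and 10.10]. This proves (4). ∎

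**Proof of Lemma 7.** Let $(x,\lambda)$ be a rest pair with $\lambda\ne0$. Let $\tilde g$ be $g$ in case (a), and its linearization at $x$ in case (b). By stationarity, the convex function $r+\langle\lambda,\tilde g\rangle$ has a subgradient at $x$ of norm at most $\|\nabla f(x)\|+1$. Choose $y\in\operatorname{dom}r$ with $\tilde g(y)\le-s\lambda/\|\lambda\|$. The subgradient inequality gives $\langle\lambda,g(x)\rangle\le-s\|\lambda\|+C$. ∎

## Appendix B: Supporting Lemmas for Algorithm 1

At a recorded pair $(x,\lambda)$, put $S=\|\lambda\|^2+\|\lambda-\mu\|^2$. By (5),

$$\|\lambda-\mu\|^2=2\theta S\qquad\text{and}\qquad\|\lambda\|^2=(1-2\theta)S .$$

**Proof of Lemma 8.** We have $M_g\|\lambda-\lambda_k\|\le\rho M_g^2\|x_{k+1}-x_k\|\le L\|x_{k+1}-x_k\|$. Since the step is short, $(x_{k+1},\lambda)$ is a rest pair.

Wherever $\lambda_j>0$, we have $\rho g_j(x)=\lambda_j-\mu_j$. Hence

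$$2\rho\langle\lambda,g(x)\rangle=2\langle\lambda,\lambda-\mu\rangle=S-\|\mu\|^2 .$$

Also $\|\mu^+\|^2=(1+\theta)^2(1-2\theta)S=(1-3\theta^2-2\theta^3)S\le S$. Together these give (6).

We prove (7) by induction, starting from the empty list and $\mu=0$. After the new pair is added with weight one, the left side of the first inequality is at most $\mu+\rho g(x)\le\lambda$. The left side of the second is at least $\|\mu\|^2+2\rho\langle\lambda,g(x)\rangle=S$. Multiplying the weights by $1+\theta$ turns these bounds into $\mu^+$ and $(1+\theta)S\ge\|\mu^+\|^2$. ∎

**Proof of Lemma 9.** The function $z\mapsto\|[\mu+\rho z]_+\|^2/(2\rho)$ has a $\rho$-Lipschitz gradient, equal to $\lambda_k$ at $z=g(x_k)$. Therefore

$$V_\mu(x_{k+1})-V_\mu(x_k)\le\mathcal L(x_{k+1},\lambda_k)-\mathcal L(x_k,\lambda_k)+\frac{\rho M_g^2}2\|x_{k+1}-x_k\|^2 .$$

The first claim follows from Lemma 4 and $\rho M_g^2\le L$.

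The function $V_\mu(x)$ is separable in $\mu$. Its $j$-th partial derivative is $(\lambda_j-\mu_j)/\rho=\max\{g_j(x),-\mu_j/\rho\}$, which is nonincreasing. So $V_\mu(x)$ is concave in $\mu$, and

$$\rho\,\big(V_{\mu^+}(x)-V_\mu(x)\big)\le\langle\lambda-\mu,\mu^+-\mu\rangle=\|\lambda-\mu\|^2+\theta\langle\lambda-\mu,\lambda\rangle\le\tfrac52\theta S .$$

Since $\lambda,\mu\ge0$, we have $S\le2\|\lambda\|^2+\|\mu\|^2\le\frac{17}4B^2$. On $[0,\frac12]$ we have $\theta\le\frac54\log(1+\theta)$. Finally, $\frac52\cdot\frac{17}4\cdot\frac54<14$. ∎

## Appendix C: Supporting Lemmas for Section 4

Recall that $\Pi_C$ is the gradient of the convex function $\frac12\|\Pi_C\xi\|^2$. Its Jacobian $H$ exists almost everywhere and satisfies $0\preceq H\preceq I$. Also $\|\Pi_C\xi\|=\max\{\langle\omega,\xi\rangle:\omega\in C,\ \|\omega\|\le1\}$, so this norm is monotone in $C$.

**Proof of Lemma 13.** The cone contains a ray, so $D(C)\ge1/2$.

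Let $e_k$ be the squared $L^2$ norm of the degree-$k$ part of the Hermite expansion of $\Pi_C$. Then $e_0=\|c(C)\|^2$ and $\sum_ke_k=D(C)$. Gaussian integration by parts gives

$$\sum_kk\,e_k=\mathbb E\|H\|_F^2\le\mathbb E\operatorname{tr}H=\mathbb E\langle\xi,\Pi_C\xi\rangle=\sum_ke_k .$$

Hence $\sum_{k\ge2}e_k\le e_0$. Since $C$ lies in the orthant,

$$0\le\mathbb E\langle\Pi_C\xi,\Pi_C(-\xi)\rangle=\sum_k(-1)^ke_k .$$

Therefore $D(C)\le2\sum_{k\text{ even}}e_k\le4e_0$. ∎

**Proof of Lemma 14.** Write $c_t=c(C_t)$, $D_t=D(C_t)$ and $\phi_t=\|\Pi_{C_t}\xi\|^2-\|\Pi_{C_{t+1}}\xi\|^2$. Then $0\le\phi_t\le\|\xi\|^2$. Integration by parts gives $2(c_t-c_{t+1})=\mathbb E[\xi\phi_t]$. For a unit vector $e$ and $\tau=2\sqrt{\log(R(d+1))}$,

$$\mathbb E[\langle e,\xi\rangle\phi_t]\le\tau(D_t-D_{t+1})+\mathbb E\big[[\langle e,\xi\rangle-\tau]_+\|\xi\|^2\big].$$

We have $\mathbb E[\langle e,\xi\rangle-\tau]_+^2\le\frac12\exp(-\tau^2/2)$ and $\mathbb E\|\xi\|^4\le(d+1)^2$. By Cauchy–Schwarz, the last term is at most $1/(\sqrt2R)$. Lemma 13 now gives

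$$\|\omega_{t+1}-\omega_t\|\le\frac{2\|c_t-c_{t+1}\|}{\|c_t\|}\le\frac2{\sqrt{D_t}}\Big(\tau(D_t-D_{t+1})+\frac1{\sqrt2R}\Big)\le4\tau\big(\sqrt{D_t}-\sqrt{D_{t+1}}\big)+\frac2R .$$

Since $D_1\le D(\mathbb R^d_+)=d/2$ and $d\ge2$, the sum over $t$ is at most $4\tau\sqrt{d/2}+2\le8\sqrt{d\log(R(d+1))}$. ∎

**Proof of Lemma 15.** Put $x^0=x_0$. The decreases achieved within the rounds add up to

$$\sum_{t\le R}\big[\mathcal L(x^{t-1},\lambda^t)-\mathcal L(x^t,\lambda^t)\big]=\mathcal L(x_0,\lambda^1)-\mathcal L(x^R,\lambda^R)+\sum_{t<R}\langle\lambda^{t+1}-\lambda^t,g^t\rangle .$$

The right side is at most the expression in parentheses in the lemma. By Lemma 4, no step raises the Lagrangian, and a long step lowers it by at least $\epsilon^2/(36L)$. Each round is therefore finite, and it contains exactly one short step. ∎

**Proof of Proposition 17.** We have

$$\|\mu^{t+1}\|^2\le\|\mu^t\|^2+2\gamma\langle\mu^t,g^t\rangle+B_0^2/R. \tag{9}$$

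If $\|\mu^t\|<B_0$, then $\lambda^t=\mu^t$ and $\|\mu^{t+1}\|\le2B_0$. Otherwise Assumption 6 gives $\langle\mu^t,g^t\rangle\le\langle\lambda^t,g^t\rangle\le0$.

Summing (9) after the last index of the first kind gives $\|\mu^{R+1}\|^2\le5B_0^2$. Since $\gamma\sum_tg^t\le\mu^{R+1}$, we obtain $\|[\mathbb Eg]_+\|\le B_g\sqrt{5/R}\le\epsilon$.

Summing (9) over all $t$ gives $\mathbb E\langle\lambda,g\rangle\ge-B_0B_g/(2\sqrt R)\ge-\epsilon$. The multipliers travel at most $R\gamma B_g\le3\kappa B_0$, and Lemma 15 gives the step count. ∎

## Appendix D: Proof of Proposition 18

The point $x=0$ is a KKT point with multiplier $30\rho$. The step size meets the requirement of [1], which here reads $\eta<1/(14\rho)$.

Put $e_k=(\mu_k-30\rho)/(8\rho)$. While the slack $u_k$ is zero, PPALA has $\lambda_k=\mu_k+\rho x_k$ and reduces to

$$x_{k+1}=\Pi_{[-1,1]}\big(x_k+0.4(x_k-e_k)\big),\qquad e_{k+1}=e_k+\sigma_kx_k/8,\qquad0<\sigma_k\le\delta_k .$$

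These relations are symmetric under $(x,e)\mapsto(-x,-e)$.

*Boundedness.* While $e_k\ge2$, each step lowers $x_k$ by at least $0.4$ or ends at $-1$. After three such steps $x_k$ is negative, and $e_k$ then decreases until it is below $2$. By symmetry, $|e_k|\le3$ for all $k$. Hence $6\rho\le\mu_k\le54\rho$ and $\lambda_k+\rho x_{k+1}>0$, so the slack update keeps $u_k=0$.

*Oscillation.* Start from a state with $x=1$ and $e\le0$, such as the initial one. The iterate stays at $1$ until $e>1$, and $e$ keeps increasing while $x\ge1/2$. So at the first later index with $x_k<1/2$, we have $e_k>1$ and $w_k:=x_k-e_k\le-1/2$.

If $w_k\le-1/2$ and $x_{k+1}>-1$, then

$$x_{k+1}\le x_k-0.2\qquad\text{and}\qquad w_{k+1}\le1.4w_k+1/8\le-1/2 .$$

Thus $x$ reaches $-1$ within eight steps, at which time $e\ge0$. This is the mirror image of the starting state.

Each passage therefore has at most eight iterates in $(-1/2,1/2)$. It is followed by a stay at an endpoint during which $e$ must move by at least $1$. Since $\delta_k\to0$, the lengths of these stays tend to infinity, so the passages have density zero.

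*Residuals.* If $x\ge1/2$, the violation is at least $1/2$. If $x\le-1/2$, take $\nu\ge0$ and $v\in f'(x)+\nu+N_{[-1,1]}(x)$. Then $\nu\ge20\rho-|v|$, so $|v|+|\nu g(x)|\ge10\rho$. ∎

## Appendix E: Proof of Theorem 19

The constraints below force the output to cover most of $J$ separate regions. Each region contains its own descent of depth about $1/\sqrt J$. This is shallow enough for a multiplier of norm one to move the iterate between regions, yet the depths add up to about $\sqrt J$.

**Construction.** Take $\epsilon\le10^{-13}$ and put

$$J=\Big\lfloor\min\Big\{m-1,\ \frac1{(200\epsilon)^2},\ \Big(\frac{M_g^2}{5\cdot10^4}\Big)^2\Big\}\Big\rfloor,\qquad\beta=10^6\epsilon,\qquad N=\Big\lfloor\frac1{320\beta^2\sqrt J}\Big\rfloor .$$

Then $J,N\ge1$. Let $N_0=JN$ and $N_1=\dots=N_J=N$.

Let $\chi$ be the $C^1$ function that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[\frac34,\infty)$, with $\chi''=64$ on $(\frac12,\frac58)$ and $\chi''=-64$ on $(\frac58,\frac34)$. It satisfies $0\le\chi'\le8$.

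The problem uses the following variables:

- $v=(v_1,\dots,v_J)$ in the unit simplex, and $v_0\in[0,1]$;
- $y_{jk}$ in the unit simplex of $\mathbb R^q$, for $0\le j\le J$ and $1\le k\le N_j$, where $q$ is large.

The decision vector is $x=\beta(\sqrt{N_j}\,v_j,\ y_{j1},\dots,y_{jN_j})_{j=0}^J$, and $r$ is the indicator of its domain.

Draw independent uniform *secrets* $i_{jk}\in\{1,\dots,q\}$. Let $a_{jk}$ be coordinate $i_{jk}$ of $y_{jk}$, and put $a_{j0}=1$. Define

$$h_j=\sum_{k=1}^{N_j}\big(1-\chi(a_{j,k-1})\,a_{jk}\big)\in[0,N_j],\qquad f=\frac{\beta^2}{160}\sum_{j=0}^J\chi(v_j)\,h_j,$$

$$g_0=\frac{31}{32}-\|v\|^2-[4v_0-3]_+^2,\qquad g_j=\frac1{2J}-v_j\quad(1\le j\le J).$$

**Constants.** As a function of $(a_{jk})_k$, $h_j$ has partial derivatives of size at most $9$ and a tridiagonal Hessian of norm at most $80$. The Hessian of $160f$ in $x$ is block diagonal in $j$. Within a block, the $v_jv_j$, mixed and $yy$ parts have norms at most $64$, $72$ and $80$. Hence $\nabla f$ is $1$-Lipschitz.

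We have $\|g\|\le2$. The squared Lipschitz constant of $g$ is at most $69/(\beta^2N)\le69\cdot640\sqrt J\le M_g^2$. Any start with $v_0=0$ has $\Delta\le\beta^2N/160\le1$, because at most one $v_j$ exceeds $1/2$.

Take $v_0=1$, $v$ uniform and all $a_{jk}=1$. This point is strictly feasible and minimizes $F$, so it is a KKT point with multiplier zero.

**The inward condition.** Consider step (2) at $\lambda\ge0$. Its subproblem separates in $v$. The part of $\langle\lambda,g\rangle$ that depends on $v_0$ is nonpositive; call the remaining part $\psi(v)$. At the vertex $e_j$ with the largest $\lambda_j$, $j\ge1$,

$$\psi(e_j)\le-\lambda_0/32-\lambda_j/2\le-\|\lambda\|/(32\sqrt J).$$

Compare $v^+$ with $e_j$. We have $0\le\partial f/\partial v_i\le\beta^2N/20$ for $i\ge1$, and the proximal term at $e_j$ is at most $4\beta^2N$. Hence

$$\langle\lambda,g(x^+)\rangle\le\psi(e_j)+5\beta^2N\le\frac{1-2\|\lambda\|}{64\sqrt J}.$$

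A rest pair $(x^+,\lambda')$ has $\|\lambda'-\lambda\|\le\epsilon$. If $\|\lambda'\|\ge1$, then, using $\sqrt J\epsilon\le1/200$,

$$\langle\lambda',g(x^+)\rangle\le-\frac{1-2\epsilon}{64\sqrt J}+2\epsilon\le0 .$$

So the problem belongs to $\mathcal P(m,M_g,\epsilon)$.

**Unfinished chains are not stationary.** Suppose $v_j\ge3/4$ and $a_{jN_j}\le1/2$. Let $k$ be the first index with $a_{jk}<3/4$. Then $\partial h_j/\partial a_{jk}\le-1$. The direction from $y_{jk}$ to the vertex $i_{jk}$ is feasible, has length at most $\sqrt2$, and increases $a_{jk}$ at rate at least $1/4$. Since $g$ does not depend on $y$, for every $\lambda$,

$$\operatorname{dist}(0,\partial_x\mathcal L(x,\lambda))\ge\frac\beta{160\cdot4\sqrt2}\ge1000\,\epsilon. \tag{10}$$

**Few chains are finished.** Suppose the algorithm makes $K\le JN/2$ queries. Say that a query *opens* chain $j$ if $v_j>1/2$. It opens at most one chain with $j\ge1$, and unopened chains contribute nothing to $(f,\nabla f)$.

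Define a simulated run with counters $n_j$, initially zero. When chain $j$ is opened, increase $n_j$ by one, up to $N_j$. Answer the query with the terms $k>n_j$ of $h_j$ replaced by $1$. Call the secrets $i_{jk}$ with $k>n_j$ *unused*. Given the simulated history, they remain independent and uniform.

Call a point *lucky* if $a_{jk}>1/2$ for some currently unused secret. A query that is not lucky when it is made receives the same answer in the simulated and true runs. There are $2JN$ secrets, and each $y_{jk}$ has at most one coordinate above $1/2$. So each query is lucky with probability at most $2JN/q$. The expected mass that the output puts on lucky points is also at most $2JN/q$.

For large $q$, the union bound and Markov's inequality give the following with probability at least $0.9$: the two runs coincide, and the output has lucky mass at most $10^{-3}$. We work on this event. The set $U=\{j\ge1:n_j<N\}$ has at least $J/2$ elements, and $n_0<N_0$.

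**The output fails.** Suppose both inequalities in (8) hold. Let $E$ be the set of points with $v_j\ge3/4$ for some $j\in U\cup\{0\}$. A point of $E$ is either lucky or satisfies (10), so $E$ has mass at most $2\cdot10^{-3}$.

Put $Z=g_0+\frac14\sum_{j\in U}g_j$. Everywhere $Z\ge-2$. Outside $E$,

$$g_0=\sum_{j=1}^Jv_j(1-v_j)-\frac1{32}\ge\frac14\sum_{j\in U}v_j-\frac1{32},\qquad\text{so}\qquad Z\ge\frac{|U|}{8J}-\frac1{32}\ge\frac1{32}.$$

Hence $\mathbb EZ\ge0.998/32-0.004>1/40$. The second inequality in (8) gives $\mathbb EZ\le\sqrt{1+J/16}\,\epsilon\le1/100$, a contradiction.

Averaging over the secrets gives a fixed problem on which the algorithm fails with probability at least $0.9$. Finally, $JN/2\ge\sqrt J/(1280\beta^2)$, which is at least $c\min\{M_g^2,\sqrt m,1/\epsilon\}/\epsilon^2$ for an absolute constant $c>0$. ∎
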